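# Nearly Optimal Reinforcement Learning in Every Episode: A Minimax Uniform Last-Iterate Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

A regret bound allows a learner to play a very bad policy at an arbitrarily late time. The uniform last-iterate (ULI) guarantee of Liu et al. (2024) rules this out by bounding the suboptimality of the policy played in every episode. Their algorithm for Markov decision processes (MDPs) is tabular, takes exponential time, and does not attain the minimax rate.

We propose Reference-based Value Iteration with Uniform Last-Iterate guarantee (RVI-ULI). It runs in polynomial time, plays deterministic Markov policies, and does not need to know the number of episodes. With high probability, for all $k$ simultaneously, its $k$-th policy has suboptimality $\tilde O(\sqrt{SAH^3/k}+S^2AH^3/k)$ in tabular MDPs and $\tilde O(d\sqrt{H^3/k}+d^3H^3/k)$ in linear MDPs. Here $S$ and $A$ count states and actions, $H$ is the horizon, and $d$ is the feature dimension. Both leading terms are minimax optimal up to logarithmic factors. The proof builds on the reference value and forward induction technique of Wu et al. (2022).

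## 1 Introduction

In many applications of Reinforcement Learning (RL), each episode is a patient, a customer or a run of a machine, and good performance in other episodes does not compensate for a failure. Most of the theory nevertheless measures cumulative performance. For time-inhomogeneous problems and a large number $K$ of episodes, the minimax regret is $\tilde\Theta(\sqrt{SAH^3K})$ in tabular MDPs (Azar et al., 2017; Domingues et al., 2021). In linear MDPs it is $\tilde\Theta(d\sqrt{H^3K})$ (Zhou et al., 2021; He et al., 2023; Agarwal et al., 2023).

Regret bounds, and the stronger uniform-PAC bounds of Dann et al. (2017), limit how many episodes are bad. They do not limit when those episodes occur. Liu et al. (2024) therefore introduced the ULI guarantee, which requires the $k$-th policy to be near-optimal for every $k$. They showed that elimination algorithms achieve it in bandits, whereas the optimistic algorithm lil'UCB does not. For tabular MDPs they obtained the rate $k^{-1/2}$ by elimination over all $A^{SH}$ deterministic policies, with a prefactor polynomially larger than the lower bound.

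This leaves three questions. Can ULI be achieved in polynomial time? Can it be achieved at the minimax rate? Can it be achieved with function approximation? We answer all three affirmatively with one algorithm.

### 1.1 Main Contributions

We prove that RVI-ULI has a ULI guarantee with the minimax leading term in tabular and linear MDPs (Theorem 3.1). For linear MDPs we know of no earlier ULI guarantee. The result also improves the best uniform-PAC bound we know of in that setting, from $\tilde O(d^3H^5/\varepsilon^2)$ (He et al., 2021) to $\tilde O(d^2H^3/\varepsilon^2+d^3H^3/\varepsilon)$.

**Algorithmic innovations:**

- We require each optimistic estimate to lie below a frozen reference, by a small multiple of the uncertainty still to be encountered. Greedy planning then avoids policies that are optimistic only because they are poorly understood.
- We measure this uncertainty by an *instability function*, a rescaled and truncated distance between the reference and the current value. The same function enters the regression weights, so we need neither pessimistic values nor rare policy switches.

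**Analytical innovations:**

- We show that the instability bounds the suboptimality of the current policy, and that optimism survives infinitely many subtractions.
- We use forward induction to show that the reference is accurate along the trajectory distribution of each individual episode. This moves the cost of uniform convergence into the lower order term.

### 1.2 Related Work

Our starting point is Wu et al. (2022), who study the regret of tabular policy optimization. They bound the regret at the first step and carry the bound to later steps by forward induction. They deduce that the value estimates stay close to $V^*$ on average, a property they call Stable at Any Time (SAT). A reference value and an instability term in the bonus then remove a factor $\sqrt S$. We follow the same loop. Their stability holds on average over episodes, whereas ours holds in every episode and also serves to certify the policy. Reference values were used earlier for variance reduction (Sidford et al., 2018; Zhang et al., 2020).

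The closest work on our problem is Liu et al. (2024). Policy elimination also appears in low-adaptivity RL with a fixed episode budget (Qiao et al., 2022; Zhang et al., 2022). Dann et al. (2019) output a certificate before each episode and bound the certificates cumulatively, so a late certificate may still be large. Recent tabular results remove the burn-in (Zhang et al., 2024) or the logarithmic factors (Zamir et al., 2026) from regret bounds, but do not give a ULI guarantee.

Our estimator uses known tools: variance-weighted ridge regression (Zhou et al., 2021), weights that grow with the uncertainty of a sample (Zhou and Gu, 2022), and the splitting of a regression target into $V^*$ and a small remainder (Azar et al., 2017; Hu et al., 2022). He et al. (2023) and Agarwal et al. (2023) control the remainder by adding the gap between optimistic and pessimistic values to the weights. We put the instability in place of that gap.

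## 2 Preliminaries

We include the step in the state, so the state space consists of disjoint layers $\mathcal S_1,\dots,\mathcal S_{H+1}$. The action set $\mathcal A$ has $A$ elements, and $\mathcal X_h=\mathcal S_h\times\mathcal A$. At $x\in\mathcal X_h$ the learner receives a reward in $[0,1]$ with unknown mean $r(x)$. It then moves to a state of $\mathcal S_{h+1}$ drawn from an unknown law $P(\cdot\mid x)$. Given $x$, the outcome is independent of the past.

Every episode starts at $s_1$. A random initial state can be handled by prepending one step.

We write $Pf(x)$ and $\mathbb Vf(x)$ for the mean and variance of $f$ at the next state. The functions $V^\pi,V^*,Q^*$ have their usual meanings, so $Q^*=r+PV^*$ and $V^*(s)=\max_aQ^*(s,a)$. All value and instability functions vanish on $\mathcal S_{H+1}$.

**Linear MDPs** (Jin et al., 2020). A feature map $\phi$ into $\mathbb R^d$ with $\|\phi\|_2\le1$ is known. For each $h$ and each bounded measurable $f$, there are vectors $\theta_h,\theta_{h,f}$ such that, on $\mathcal X_h$,
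$$
r=\phi^\top\theta_h,\qquad Pf=\phi^\top\theta_{h,f},\qquad \|\theta_h\|_2\le\sqrt d,\qquad \|\theta_{h,f}\|_2\le\sqrt d\,\|f\|_\infty .
$$
A **tabular MDP** with $S$ states per layer is the special case of one-hot features and $d=SA$. To treat both cases together, set
$$
(q,m)=(1,S)\ \text{ in the tabular case},\qquad (q,m)=(d,d)\ \text{ in the general linear case}.
$$

**Definition 2.1 (ULI).** An algorithm that plays $\pi^k$ in episode $k$ has the ULI guarantee $F$ if, with probability at least $1-\delta$,
$$
V^*(s_1)-V^{\pi^k}(s_1)\le F(k,\delta)\qquad\text{for all }k\ge1 .
$$

Our policies are deterministic, so the guarantee cannot be met by hiding a bad policy in a mixture.

**Notations and Definitions.** Let $[z]_+=\max\{z,0\}$, $\operatorname{clip}(z)=\min\{2H,[z]_+\}$ and $\iota=\ln(3dH/\delta)$. Epoch $\ell\ge1$ consists of the episodes $2^{\ell-1}\le k<2^\ell$. When $k$ and $\ell$ appear together, $\ell$ is the epoch of $k$. Step $h$ of episode $k$ produces the pair $x_h^k$, the reward $R_h^k$ and the next state $s_{h+1}^k$. The symbols $O$ and $\lesssim$ hide absolute constants, and $\tilde O$ also hides polylogarithmic factors.

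## 3 RVI-ULI: Reference-based Value Iteration with Uniform Last-Iterate Guarantee

For a sufficiently large absolute constant $C\ge3$, let
$$
\lambda=\frac1{4dH^2},\qquad \beta_\ell=C\iota\sqrt q\,\ell^4,\qquad \kappa_\ell=\frac1{10\ell^6}.
$$
Given the weights $\sigma_{t,h}$ of earlier episodes, define for $x\in\mathcal X_h$
$$
\Sigma_h^k=\lambda I+\sum_{t<k}\frac{\phi(x_h^t)\phi(x_h^t)^\top}{\sigma_{t,h}^2},\qquad
\hat P^kf(x)=\phi(x)^\top(\Sigma_h^k)^{-1}\sum_{t<k}\frac{\phi(x_h^t)f(s_{h+1}^t)}{\sigma_{t,h}^2}.
$$
Define $\hat r^k$ in the same way, with $R_h^t$ in place of $f(s_{h+1}^t)$. The bonus is
$$
b^k=\beta_\ell u^k,\qquad u^k(x)=\|\phi(x)\|_{(\Sigma_h^k)^{-1}}.
$$
Note that $u^k$ is nonincreasing in $k$.

---

**Algorithm 1: RVI-ULI**

Initialize $Q^{\rm ref}_1\equiv2H$. For each epoch $\ell=1,2,\dots$, let $V_\ell^{\rm ref}(s)=\max_aQ_\ell^{\rm ref}(s,a)$ and do the following.

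1. In each episode $k$ of the epoch:

   (a) For $h=H,\dots,1$, define on layer $h$
   $$
   \begin{aligned}
   U^k&=\hat r^k+\hat P^kV^k+2b^k,\\
   W^k&=Q_\ell^{\rm ref}-\kappa_\ell\operatorname{clip}\big(\hat P^kY^k+4b^k\big),\\
   Q^k&=\big[\min\{U^k,W^k\}\big]_+,\qquad V^k(s)=\max_aQ^k(s,a),\\
   Y^k&=\min\big\{2H,\ (V_\ell^{\rm ref}-V^k)/\kappa_\ell\big\}.
   \end{aligned}
   $$

   (b) Play the greedy policy $\pi^k$ of $Q^k$, breaking ties by a fixed order.

   (c) For each $h$, evaluate at $x_h^k$ the weight
   $$
   \sigma_{k,h}^2=1+\Big[\hat P^k\big((V^k)^2\big)-\operatorname{clip}(\hat P^kV^k)^2+6mH\hat P^kY^k\Big]_++15mHb^k. \tag{1}
   $$

2. Set $Q_{\ell+1}^{\rm ref}=Q^{k}$ for an episode $k$ of the epoch that minimizes $V^k(s_1)$.

---

The function $U^k$ is the usual optimistic backup. The algorithm adds three ingredients to it. First, it keeps a reference that changes only between epochs. Second, the candidate $W^k$ forces $Q^k$ below that reference. Third, the instability $Y^k$ passes the resulting descent to the preceding layer and enters the weights.

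The following facts hold on every sample path:
$$
0\le V^k\le V_\ell^{\rm ref}\le 2H,\qquad V_{\ell+1}^{\rm ref}\le V_\ell^{\rm ref},\qquad 0\le Y^k\le2H,\qquad \sigma_{k,h}^2\ge1+15mHb^k(x_h^k). \tag{2}
$$

On each layer, $Q^k$ is described by $\ell$ matrices and $2\ell$ vectors, and it is evaluated only at observed states. Episode $k$ therefore takes $O(kHAd^2\ell+Hd^3)$ arithmetic operations. In the tabular case, tables of weighted counts reduce this to $O(S^2AH)$.

**Theorem 3.1 (ULI bound).** Let $\delta\in(0,1)$ and $L_k=\ln(3dHk/\delta)$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $k\ge1$,
$$
V^*(s_1)-V^{\pi^k}(s_1)\ \le\ Y^k(s_1)\ \lesssim\ L_k^{12}\sqrt{\frac{dqH^3}{k}}+L_k^{24}\,\frac{dqmH^3}{k}.
$$
The right side is
$$
\tilde O\Big(\sqrt{\tfrac{SAH^3}{k}}+\tfrac{S^2AH^3}{k}\Big)\ \text{ in tabular MDPs},\qquad
\tilde O\Big(d\sqrt{\tfrac{H^3}{k}}+\tfrac{d^3H^3}{k}\Big)\ \text{ in linear MDPs}.
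$$

The certificate $Y^k(s_1)$ is available before episode $k$ begins. Solving the bound for $k$, or summing it over $k$, gives the following.

**Corollary 3.2.** On the same event:

1. For every $\varepsilon\in(0,H]$, all policies played after episode $\tilde O(dqH^3/\varepsilon^2+dqmH^3/\varepsilon)$ are $\varepsilon$-optimal.
2. For every $K$, the regret over $K$ episodes is $\tilde O(\sqrt{dqH^3K}+dqmH^3)$.

The leading terms cannot be improved beyond logarithmic factors. A ULI guarantee $F$ bounds the expected regret by $H+\sum_{k\le K}F(k,1/K)$. For large $K$, every algorithm has worst-case expected regret $\Omega(\sqrt{SAH^3K})$ in tabular MDPs with $S\ge 6$, $A\ge2$ and $H\gtrsim\log_AS$ (Domingues et al., 2021). The corresponding lower bound for linear MDPs is $\Omega(d\sqrt{H^3K})$ (Zhou et al., 2021).

## 4 Technique Overview

Denote the error of the reference by
$$
\Delta_\ell=V_\ell^{\rm ref}-V^*,\qquad \epsilon_\ell=\Delta_\ell(s_1).
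$$

**Descending from the Reference.** Consider a bandit problem. A bad arm can have a large bonus and an index just above $V^*$. Plain optimism returns to this arm when the index of the best arm falls to that level, which may happen very late.

Now subtract $\kappa_\ell b$ from each reference index, where $b$ is the arm's bonus. All reference indices are at most $V^*+\epsilon_\ell$. An arm can therefore remain above $V^*$ only if $b\le\epsilon_\ell/\kappa_\ell$, and such an arm is nearly optimal. The subtractions are summable over epochs, so a slightly enlarged bonus pays for all of them.

**Instability as a Certificate.** In an MDP, the subtraction must account for all bonuses that the policy will meet later. This information is contained in the descent $V^{\rm ref}_\ell-V^k$ at the next layer. Regressing the descent directly would incur an error of order $b^k$, which exceeds the amount $\kappa_\ell b^k$ that we can afford to subtract. We therefore truncate it at $2H\kappa_\ell$. The truncated descent is $\kappa_\ell Y^k$, and its regression error is only of order $\kappa_\ell b^k$.

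**Stable in Every Episode.** Uniform convergence over value functions would cost an extra factor $\sqrt m$. We avoid it by adding a multiple of $mH\,PY^k$ to the weights, which is cheap if $Y^k$ is small at the visited states. The previous epoch controls only the number $\epsilon_\ell$. Forward induction extends this control to every step of the current policy. This gives a sharp bound on the sum of bonuses, and hence a better reference for the next epoch.

## 5 Proof of Theorem 3.1

Order the pairs $(k,h)$ as the algorithm processes them: by increasing $k$, and then by decreasing $h$. Call $(k,h)$ *accurate* if, on $\mathcal X_h$,
$$
|\hat r^k-r|\le\tfrac13b^k,\qquad |(\hat P^k-P)f|\le\tfrac23b^k\quad\text{for }f\in\Big\{V^k,\ \frac{(V^k)^2}{4H},\ Y^k\Big\}. \tag{3}
$$
Section 5.1 derives the theorem from accuracy, and Section 5.2 proves accuracy. We use two events $\mathcal E_1$ and $\mathcal E_2$, each of probability at least $1-\delta/2$. They are defined in Appendix A.

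### 5.1 A Warm-up: the Accuracy Assumption

**Lemma 5.1 (Optimism with a margin).** Let $a_\ell=1/(\ell+1)$. If all pairs up to and including $(k,h)$ are accurate, then on $\mathcal X_h$,
$$
\min\{U^k,W^k\}\ \ge\ \min\big\{(1+a_\ell)H,\ r+PV^k+a_\ell\beta_1u^k\big\}\ \ge\ Q^*. \tag{4}
$$
In particular, $Q^k=\min\{U^k,W^k\}\le r+PV^k+3b^k$ and $V^k\ge V^*$ on layer $h$.

*Proof.* We use induction along the order. By (3),
$$
r+PV^k+b^k\le U^k\le r+PV^k+3b^k.
$$
Since $b^k\ge a_\ell\beta_1u^k$, the first inequality of (4) holds for $U^k$.

For $W^k$, note that
$$
a_{\ell-1}-a_\ell\ge\frac1{2\ell^2}=5\kappa_\ell\ell^4. \tag{5}
$$
The reference is either $2H=(1+a_0)H$ or a function $Q^{k'}$ from epoch $\ell-1$. In the latter case the induction hypothesis applies, and $u^{k'}\ge u^k$. So at each $x\in\mathcal X_h$ one of two cases holds.

*Case 1: $Q_\ell^{\rm ref}\ge(1+a_{\ell-1})H$.* By (5), $W^k\ge Q_\ell^{\rm ref}-2H\kappa_\ell\ge(1+a_\ell)H$.

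*Case 2: $Q_\ell^{\rm ref}\ge r+PV_\ell^{\rm ref}+a_{\ell-1}\beta_1u^k$.* By (3), $\operatorname{clip}(\hat P^kY^k+4b^k)\le PY^k+5b^k$. By definition, $\kappa_\ell Y^k\le V_\ell^{\rm ref}-V^k$ and $b^k=\ell^4\beta_1u^k$. Hence
$$
W^k\ge r+P\big(V_\ell^{\rm ref}-\kappa_\ell Y^k\big)+(a_{\ell-1}-5\kappa_\ell\ell^4)\beta_1u^k\ge r+PV^k+a_\ell\beta_1u^k .
$$

The second inequality of (4) follows from $Q^*\le H$ and from $V^k\ge V^*$ on layer $h+1$. Since $Q^*\ge0$, the truncation at zero in $Q^k$ is inactive. ∎

**Lemma 5.2 (Instability bounds suboptimality).** Under the assumption of Lemma 5.1, for $s\in\mathcal S_h$ and $x=(s,\pi^k(s))$,
$$
Y^k(s)\ge\min\{2H,\ 3b^k(x)+PY^k(x)\}. \tag{6}
$$
Moreover, on $\mathcal S_h$,
$$
V^k-V^{\pi^k}\le Y^k\le\Delta_\ell/\kappa_\ell,\qquad \Delta_\ell\le2Y^k. \tag{7}
$$

*Proof.* We have $V_\ell^{\rm ref}(s)\ge Q_\ell^{\rm ref}(x)$ and $V^k(s)=Q^k(x)\le W^k(x)$. Together with (3), this gives
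$$
\frac{V_\ell^{\rm ref}(s)-V^k(s)}{\kappa_\ell}\ge\operatorname{clip}\big(\hat P^kY^k(x)+4b^k(x)\big)\ge\min\{2H,\ PY^k(x)+3b^k(x)\},
$$
which proves (6). Lemma 5.1 gives
$$
(V^k-V^{\pi^k})(s)\le\min\{2H,\ 3b^k(x)+P(V^k-V^{\pi^k})(x)\}.
$$
Comparing this with (6), backward induction on the layer yields $V^k-V^{\pi^k}\le Y^k$. The bound $Y^k\le\Delta_\ell/\kappa_\ell$ follows from $V^k\ge V^*$.

For the last claim, if $Y^k(s)=2H$, then $\Delta_\ell(s)\le Y^k(s)$. Otherwise,
$$
\Delta_\ell(s)=\kappa_\ell Y^k(s)+(V^k-V^*)(s)\le2Y^k(s),
$$
because $V^*\ge V^{\pi^k}$. ∎

**Lemma 5.3 (Stability in every episode).** If all pairs up to and including $(k,1)$ are accurate, then for every $h$,
$$
\mathbb E^{\pi^k}\big|V^k(s_h)-V^*(s_h)\big|\le\mathbb E^{\pi^k}Y^k(s_h)\le\epsilon_\ell/\kappa_\ell .
$$

*Proof.* The first inequality follows from $0\le V^k-V^*\le Y^k$. We prove the second by forward induction. For $h=1$ it is (7). Since $PY^k\le2H$, (6) implies $Y^k(s)\ge PY^k(s,\pi^k(s))$. Hence $\mathbb E^{\pi^k}Y^k(s_{h+1})\le\mathbb E^{\pi^k}Y^k(s_h)$. ∎

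**Lemma 5.4 (Weights).** Under the assumption of Lemma 5.1, at $x_h^k$,
$$
1+\mathbb VV^*+mH\,P\Delta_\ell\ \le\ \sigma_{k,h}^2\ \le\ 1+\mathbb VV^*+10mH\,PY^k+29mHb^k .
$$

*Proof.* See Appendix B.1. ∎

**Lemma 5.5 (The reference improves).** Let $N_\ell=\beta_\ell^2dH^3\ell\iota$. If all pairs are accurate and $\mathcal E_2$ holds, then for every $\ell$,
$$
\epsilon_{\ell+1}\le\frac{\epsilon_\ell}4+O(c_\ell),\qquad c_\ell=\sqrt{\frac{N_\ell}{2^\ell}}+\frac{mN_\ell}{\kappa_\ell2^\ell}.
$$

*Proof.* See Appendix B.2. ∎

These lemmas give the theorem under the accuracy assumption. The sequence $2^\ell c_\ell$ is nondecreasing, so $c_j\le2^{\ell-j}c_\ell$ for $j\le\ell$. Since $\epsilon_1\le2H$, Lemma 5.5 gives
$$
\epsilon_\ell\lesssim H4^{-\ell}+\sum_{j<\ell}4^{-(\ell-j)}2^{\ell-j}c_\ell\lesssim c_\ell .
$$
By optimism and (7),
$$
V^*(s_1)-V^{\pi^k}(s_1)\le Y^k(s_1)\le\epsilon_\ell/\kappa_\ell\lesssim\ell^6c_\ell .
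$$
Finally, $N_\ell=C^2dqH^3\ell^9\iota^3$, $2^\ell>k$, and $\ell,\iota\lesssim L_k$. Substituting gives the bound in Theorem 3.1.

### 5.2 How to Prove Accuracy

Accuracy requires the earlier weights to dominate the variances of the current regression targets. The reference provides this. Its error bounds all later deviations from $V^*$, and Lemma 5.4 shows that the weights already account for that error.

**Lemma 5.6.** On $\mathcal E_1$, every pair $(k,h)$ is accurate.

*Proof.* Suppose that all earlier pairs are accurate. By Lemma 5.4 and the monotonicity of the references in (2),
$$
\sigma_{t,h}^2\ge\mathbb VV^*(x_h^t)+mH\,P\Delta_\ell(x_h^t)\qquad\text{for all }t<k. \tag{8}
$$
Lemmas 5.1 and 5.2 apply to layer $h+1$ of episode $k$; for $h=H$ all functions on that layer vanish. They show that each of
$$
V^k-V^*,\qquad \frac{(V^k)^2-(V^*)^2}{4H},\qquad Y^k \tag{9}
$$
lies between $0$ and $\Delta_\ell/\kappa_\ell$ on $\mathcal S_{h+1}$. By (8), these three functions satisfy the condition of Lemma A.1(c).

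The map $z\mapsto z^2/(4H)$ is 1-Lipschitz on $[0,2H]$, so it does not increase variance. By (8) again, $V^*$ and $(V^*)^2/(4H)$ satisfy the condition of Lemma A.1(b).

Each of these five functions therefore has regression error at most $b^k/3$. So does the reward, by Lemma A.1(a). Linearity of $\hat P^k$ now gives (3). ∎

Since $\Pr(\mathcal E_1\cap\mathcal E_2)\ge1-\delta$, Theorem 3.1 follows. ∎

## 6 Conclusion and Future Work

In tabular and linear MDPs, a polynomial-time learner can make every policy it plays optimal at the minimax rate, up to logarithmic factors and a lower order term. Two limitations remain. The leading term dominates only after about $S^3AH^3$ episodes in the tabular case and $d^4H^3$ in the linear case, and we do not know whether ULI requires a longer burn-in than regret does. The logarithmic exponents are also large, and we have not optimized them.

Lemmas 5.1–5.3 use only pointwise confidence bounds and the monotonicity of $u^k$. They may therefore be useful for more general function classes.

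## A Function Classes and Failure Events

Nothing in this appendix assumes accuracy.

### A.1 Function Classes

Fix $h$ and let $\eta_\ell=1/(6dH2^\ell)$. We construct a deterministic class $\mathcal F_\ell$ of functions $\mathcal S_{h+1}\to[0,2H]$ with two properties. It contains the positive parts of the functions (9) for every $k$ in epoch $\ell$. It also has a sup-norm $\eta_\ell$-net of log-cardinality
$$
O(qm\ell^2\iota\ln C), \tag{10}
$$
where the hidden constant does not depend on $C$.

In the tabular case, take all functions with values in $[0,2H]$. The log-cardinality is $O(S\ell\iota)$.

In the linear case, let $Q^{(0)}=2H$ and, for $j\le\ell$,
$$
Q^{(j)}=\Big[\min\Big\{\phi^\top p_j+2\beta_j\|B_j\phi\|_2,\ \ Q^{(j-1)}-\kappa_j\operatorname{clip}\big(\phi^\top p_j'+4\beta_j\|B_j\phi\|_2\big)\Big\}\Big]_+ .
$$
On any layer, $(Q_\ell^{\rm ref},Q^k)$ has the form $(Q^{(\ell-1)},Q^{(\ell)})$, where each $B_j$ is an inverse square root of a design matrix. All weights are at least 1, so
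$$
\|p_j\|_2,\ \|p_j'\|_2\le3H2^\ell/\lambda,\qquad \|B_j\|_F\le\sqrt{d/\lambda}.
$$
Let $\mathcal F_\ell$ consist of the positive parts of (9) over all parameters in these ranges.

There are at most $3\ell d^2$ real parameters. Maxima, minima and clipping are 1-Lipschitz. Moving every $p_j,p_j',B_j$ by at most $\rho$ therefore moves $Q^{(\ell-1)}$ and $Q^{(\ell)}$ by at most $3\ell\beta_\ell\rho$. It moves the functions (9) by at most $6\ell\beta_\ell\rho/\kappa_\ell$. The volumetric covering bound gives (10), since $qm=d^2$.

### A.2 Failure Events

**Lemma A.1 (The event $\mathcal E_1$).** If $C$ is large enough, then with probability at least $1-\delta/2$ the following hold on $\mathcal X_h$, for all $k$ and $h$.

(a) $|\hat r^k-r|\le b^k/3$.

(b) Let $f\in\{V^*,(V^*)^2/(4H)\}$. If $\mathbb Vf(x_h^t)\le\sigma_{t,h}^2$ for all $t<k$, then $|(\hat P^k-P)f|\le b^k/3$.

(c) Let $f\in\mathcal F_\ell$. If $\kappa_\ell mH\,Pf(x_h^t)\le\sigma_{t,h}^2$ for all $t<k$, then $|(\hat P^k-P)f|\le b^k/3$.

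*Proof.* Fix $(k,h)$ and abbreviate $\phi_t=\phi(x_h^t)$, $\sigma_t=\sigma_{t,h}$ and $\Sigma^t=\Sigma_h^t$. In this proof, hidden constants do not depend on $C$.

*Reduction to a scalar sum.* The claims are trivial when $\phi(x)=0$. Otherwise let $g=(\Sigma^k)^{-1}\phi(x)/u^k(x)$, so that $\|g\|_{\Sigma^k}=1$ and $\|g\|_2\le\lambda^{-1/2}$. For $f$ with values in $[0,2H]$,
$$
\frac{(\hat P^k-P)f(x)}{u^k(x)}=M(g,f)-\lambda g^\top\theta_{h,f},\qquad
M(g,f)=\sum_{t<k}\frac{g^\top\phi_t}{\sigma_t^2}\big(f(s_{h+1}^t)-Pf(x_h^t)\big).
$$
The bias satisfies $|\lambda g^\top\theta_{h,f}|\le2H\sqrt{\lambda d}=1$.

*A fixed direction and function.* We use the following form of Freedman's inequality. If martingale differences are bounded in absolute value by $B$ and their conditional variances sum to at most $\Gamma$, then their sum exceeds $\sqrt{2\Gamma z}+Bz$ in absolute value with probability at most $2e^{-z}$.

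Fix deterministic $g$, $f$ and $v>0$. Multiply the $t$-th term of $M(g,f)$ by the indicator of
$$
\|g\|_{\Sigma^{t+1}}\le2\quad\text{and}\quad\mathbb Vf(x_h^t)\le v\sigma_t^2. \tag{11}
$$
Both $\sigma_t$ and this indicator are determined before $s_{h+1}^t$ is drawn, so the resulting terms are martingale differences.

The first condition in (11) holds on an initial segment of times, and on that segment $\sum_t(g^\top\phi_t)^2/\sigma_t^2\le4$. The conditional variances thus sum to at most $4v$. By Cauchy–Schwarz and (2), each term has absolute value at most
$$
\frac{4Hu^t(x_h^t)}{\sigma_t^2}\le\frac{4}{15m\beta_1}\le\frac1{m\sqrt q}.
$$
Hence, with probability at least $1-2e^{-z}$, if (11) holds for all $t<k$, then
$$
|M(g,f)|\le\sqrt{8vz}+\frac z{m\sqrt q}. \tag{12}
$$

*Nets.* The directions $g$ lie in the ball of radius $\lambda^{-1/2}=2H\sqrt d$. In the tabular case $\Sigma^k$ is diagonal, so they also lie on the coordinate axes. In both cases they have an $\eta_\ell$-net of log-cardinality $O(q\ell\iota)$.

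Replace $g$ by its nearest net point $g'$. In part (c), also replace $f$ by its nearest net point $f'\in\mathcal F_\ell$. This changes $M$ by at most $2^\ell\eta_\ell(2H+4H\sqrt d)\le1$. Moreover,
$$
\|g'\|_{\Sigma^{t+1}}\le\|g'\|_{\Sigma^k}\le1+\eta_\ell\sqrt{\lambda+2^\ell}\le2\qquad\text{for all }t<k.
$$
We take a union bound over the nets, with total failure probability $\delta/(4Hk^2)$ for the pair $(k,h)$.

For (b), condition (11) holds with $v=1$, and we may take $z=O(q\ell\iota)$. Then (12) is $O(\sqrt q\,\ell\iota)$. Part (a) is identical, because the reward noise is bounded by 1, its variance is at most $1\le\sigma_t^2$, and $\|\theta_h\|_2\le\sqrt d$.

For (c), the hypothesis on $f$, together with $m\le d$ and $\sigma_t\ge1$, gives
$$
\mathbb Vf'(x_h^t)\le2H\,Pf(x_h^t)+2H\eta_\ell\le\frac{3\sigma_t^2}{\kappa_\ell m}.
$$
So (11) holds with $v=30\ell^6/m$. By (10) we may take $z=O(qm\ell^2\iota\ln C)$, and (12) is then $O(\sqrt q\,\ell^4\iota\ln C)$.

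After adding the bias and the discretization error, each bound is at most $\beta_\ell/3$ for a large enough absolute constant $C$. The failure probabilities sum to $\sum_k\delta/(4k^2)<\delta/2$. ∎

**The event $\mathcal E_2$.** Suppose that $Z_k\in[0,B]$ are finitely many adapted variables with conditional means $\mu_k$. By convexity, the conditional means of $e^{-Z_k/B}$ and $e^{Z_k/B}$ are at most $e^{-\mu_k/(2B)}$ and $e^{2\mu_k/B}$, respectively. Markov's inequality then shows that each of
$$
\sum_k\mu_k\le2\sum_kZ_k+2Bz,\qquad \sum_kZ_k\le2\sum_k\mu_k+Bz \tag{13}
$$
holds with probability at least $1-e^{-z}$. Define
$$
\bar b^k=\min\{2H,3b^k\},\qquad \nu^k=1+\mathbb VV^*+10mH\,PY^k .
$$
For each epoch $\ell$, take $z=\ln(2^{\ell+2}/\delta)$, sum over its episodes, and condition on the history before each episode. Apply the first inequality of (13) to $Z_k=\sum_h\bar b^k(x_h^k)$ with $B=2H^2$. Apply the second to $Z_k=\sum_h\nu^k(x_h^k)$ with $B=22mH^3$.

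Let $\mathcal E_2$ be the event that all these inequalities hold. Its probability is at least $1-\delta/2$.

## B Missing Proofs for Section 5

### B.1 Proof of Lemma 5.4

All functions of a pair are evaluated at $x_h^k$. By (3), and since $PV^k\in[0,2H]$,
$$
\Big|\hat P^k\big((V^k)^2\big)-\operatorname{clip}(\hat P^kV^k)^2-\mathbb VV^k\Big|\le8Hb^k .
$$
On layer $h+1$ we have $0\le V^k-V^*\le Y^k$. Both $P\big((V^k)^2-(V^*)^2\big)$ and $(PV^k)^2-(PV^*)^2$ therefore lie in $[0,4H\,PY^k]$. It follows that $|\mathbb VV^k-\mathbb VV^*|\le4H\,PY^k$.

Let $Z$ be the expression inside the brackets in (1). Using (3) for $Y^k$, and $m\ge1$, we obtain
$$
\mathbb VV^*+2mH\,PY^k-14mHb^k\ \le\ Z\ \le\ \mathbb VV^*+10mH\,PY^k+14mHb^k .
$$
Substitute this into $\sigma_{k,h}^2=1+[Z]_++15mHb^k$. The upper bound follows at once. The lower bound follows from $\Delta_\ell\le2Y^k$ on layer $h+1$. ∎

### B.2 Sum of Bonus: Proof of Lemma 5.5

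Let $n=2^{\ell-1}$. All sums over $k$ range over epoch $\ell$.

**Step 1: reduction to bonuses.** For $x=(s,\pi^k(s))$, Lemma 5.1 and $V^*(s)\ge Q^*(x)$ give
$$
(V^k-V^*)(s)\le\min\{2H,\ 3b^k(x)+P(V^k-V^*)(x)\}\le\bar b^k(x)+P(V^k-V^*)(x).
$$
We unroll this inequality and use the choice of the next reference. On $\mathcal E_2$,
$$
n\epsilon_{\ell+1}\le\sum_k(V^k-V^*)(s_1)\le\sum_k\mathbb E^{\pi^k}\sum_h\bar b^k(x_h)\lesssim\sum_{k,h}\bar b^k(x_h^k)+H^2\ell\iota. \tag{14}
$$

**Step 2: total variance and instability.** Since $0\le PV^*(s,a)\le V^*(s)\le H$, every policy $\pi$ satisfies
$$
\begin{aligned}
\mathbb E^\pi\sum_h\mathbb VV^*(x_h)
&=\mathbb E^\pi\sum_h\big[V^*(s_h)^2-PV^*(x_h)^2\big]-V^*(s_1)^2\\
&\le2H\,\mathbb E^\pi\sum_h\big[V^*(s_h)-PV^*(x_h)\big]=2HV^*(s_1)\le2H^2,
\end{aligned}
$$
where $PV^*(x_h)^2$ means the square of $PV^*(x_h)$. Lemma 5.3 gives $\mathbb E^{\pi^k}\sum_hPY^k(x_h)\le H\epsilon_\ell/\kappa_\ell$. Thus, on $\mathcal E_2$,
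$$
\sum_{k,h}\nu^k(x_h^k)\lesssim nH^2+\frac{nmH^2\epsilon_\ell}{\kappa_\ell}+mH^3\ell\iota. \tag{15}
$$

**Step 3: the elliptical potential.** For vectors $z_1,\dots,z_T\in\mathbb R^d$ of norm at most 1 and $G_t=\lambda I+\sum_{j<t}z_jz_j^\top$, Lemma 11 of Abbasi-Yadkori et al. (2011) gives
$$
\sum_{t\le T}\min\big\{1,\|z_t\|^2_{G_t^{-1}}\big\}\le2d\ln\Big(1+\frac T{d\lambda}\Big).
$$
Let $\omega_{k,h}=\min\{1,u^k(x_h^k)/\sigma_{k,h}\}$. Applying the inequality on each layer with $z_t=\phi(x_h^t)/\sigma_{t,h}$ yields
$$
\sum_{k,h}\omega_{k,h}^2\lesssim dH\ell\iota. \tag{16}
$$

If $\omega_{k,h}<1$, then $b^k=\beta_\ell\omega_{k,h}\sigma_{k,h}$ at $x_h^k$. Lemma 5.4 then gives
$$
(b^k)^2\le\beta_\ell^2\omega_{k,h}^2\big(\nu^k+29mHb^k\big).
$$
Solving this quadratic inequality,
$$
\bar b^k(x_h^k)\le3\beta_\ell\,\omega_{k,h}\sqrt{\nu^k(x_h^k)}+87\beta_\ell^2mH\,\omega_{k,h}^2. \tag{17}
$$
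If $\omega_{k,h}=1$, then (17) holds because $\bar b^k\le2H$.

**Step 4: conclusion.** Sum (17), apply Cauchy–Schwarz with (15) and (16), and substitute into (14). Since $H^2\ell\iota\le N_\ell$, we get
$$
n\epsilon_{\ell+1}\lesssim\sqrt{nN_\ell}+\sqrt{\frac{nmN_\ell\,\epsilon_\ell}{\kappa_\ell}}+mN_\ell .
$$
By the AM–GM inequality, the middle term, including its hidden constant, is at most $n\epsilon_\ell/4+O(mN_\ell/\kappa_\ell)$. Dividing by $n=2^{\ell-1}$ proves the lemma. ∎
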